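\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sec}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip}
\newcommand{\Sub}[2]{\par\medskip\noindent{\bf #1} {\it #2}\par\nopagebreak\smallskip}
\newcommand{\Prf}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\fin}{\hfill$\Box$\par}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
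\end{center}
\centerline{\bf\Large EXACT RATES FOR PROJECTION PURSUIT}
\centerline{\bf\Large THROUGH RELATIVE ENTROPY MINIMISATION}
\vskip 6mm

{\it Touboul's projection pursuit approximates a density $f$ on $\R^d$ by densities $g^{(k)}$, each obtained from the previous one by correcting one marginal. The rates stated so far for estimating $g^{(k)}$ from $m$ observations are $m^{-1/(4+d)}$ and $m^{-1/(2+d)}$.

We show that the minimax rate is $m^{-s/(2s+1)}+m^{-4s/(4s+d)}$ when $f$ has smoothness $s\ge2$, tails comparable with those of the initial elliptical density, and non-degenerate optimal directions. For $s=2$ this is the one-dimensional rate $m^{-2/5}$ up to dimension $12$. The directions can be estimated at the rate $m^{-1/2}$ if and only if $d\le4s$. We also give a rate-optimal test of the factorisation $f=g^{(k)}$.}

\Sec{1. Outline of the article}

Projection pursuit replaces the estimation of a multivariate density by a succession of one-dimensional corrections, in order to avoid the slow rates of multivariate smoothing. This article determines how far the variant introduced by Touboul \cite{T1} can achieve that aim. We first recall Huber's and Touboul's algorithms and then describe our results.

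Throughout, $d\ge2$, $S$ is the unit sphere of $\R^d$ and $K(q,f)=\int q\ln(q/f)$. For $a\in S$, the marginal of $q$ along $a$ is $q_a(t)=\int_{a^\perp}q(ta+y)\,dy$. The observations $X_1,\dots,X_m$ are i.i.d.\ with density $f$.

\Sub{1.1.}{Huber's synthetic approach}

Friedman, Stuetzle and Schroeder \cite{FSS} and Huber \cite{Hu} start from an instrumental density $g^{(0)}=g$ and put
\begin{equation}\label{update}
g^{(j)}(x)=g^{(j-1)}(x)\,\frac{f_{a_j}(a_j^\top x)}{g^{(j-1)}_{a_j}(a_j^\top x)},
\end{equation}
where
\begin{equation}\label{huber}
a_j=\arg\min_{a\in S}K\Big(f,\ g^{(j-1)}\frac{f_a}{g^{(j-1)}_a}\Big).
\end{equation}
This choice depends on $f$ only through its one-dimensional marginals. Hall \cite{Ha} studied the estimation of a single direction defined by the entropy of a marginal. Wang, Huang, Gong and Zhang \cite{WHGZ} obtained rates for a fixed number of steps of a related least squares pursuit of a density ratio.

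\Sub{1.2.}{Touboul's approach}

Touboul \cite{T1} takes for $g$ a known elliptical density, keeps (\ref{update}), and reverses the divergence:
\begin{equation}\label{touboul}
a_j=\arg\min_{a\in S}K\Big(g^{(j-1)}\frac{f_a}{g^{(j-1)}_a},\ f\Big).
\end{equation}
His Theorems 1 and 2 state that a kernel estimate $\check g^{(k)}$ is strongly consistent and that
\begin{equation}\label{losses}
|\check g^{(k)}(x)-g^{(k)}(x)|,\qquad \int|\check g^{(k)}-g^{(k)}|,\qquad |K(\check g^{(k)},f)-K(g^{(k)},f)|
\end{equation}
are $O_\PP(m^{-1/(4+d)})$. The bias bound used there corresponds to two derivatives. The companion article \cite[Theorem 3.2 and Remark 3.2]{T2} states the rate $m^{-1/(2+d)}$, which is the best we know of for this problem. Both articles also state that the directions are estimated at a parametric rate in the size of a truncated sample. Neither gives a lower bound. Our proofs use no result from them.

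\Sub{1.3.}{Proposal}

For a smoothness index $s\ge2$, put
\[
\beta=\min\Big\{\frac12,\frac{4s}{4s+d}\Big\},\qquad \gamma=\frac{s}{2s+1},\qquad R_m=m^{-\min(\beta,\gamma)}.
\]
We construct new estimators of the objects defined by (\ref{update}) and (\ref{touboul}). For every fixed $k$, they attain the rate $m^{-\beta}$ for the directions and the rate $R_m$ for the three losses (\ref{losses}). We prove matching local lower bounds for the direction, pointwise and $L^1$ losses. For $s=2$ the optimal rates are the following.
\begin{center}
\begin{tabular}{lccc}
\hline\noalign{\smallskip}
 & $d\le 8$ & $9\le d\le12$ & $d\ge13$\\
\hline\noalign{\smallskip}
Directions $(a_1,\dots,a_k)$ & $m^{-1/2}$ & $m^{-8/(8+d)}$ & $m^{-8/(8+d)}$\\
Density $g^{(k)}$ & $m^{-2/5}$ & $m^{-2/5}$ & $m^{-8/(8+d)}$\\
\hline
\end{tabular}
\end{center}
In dimensions $3$, $10$ and $20$, the exponents $1/7$, $1/14$ and $1/24$ of \cite{T1} thus become $2/5$, $2/5$ and $2/7$.

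The dimension enters because (\ref{touboul}) contains an integral of $\ln f$. Fine oscillations of $f$ hardly affect any marginal, but they change this integral at second order and so move the optimal direction.

\begin{remark}\rm
The exponent $4s/(4s+d)$ is classical for integral functionals of a density \cite{BR,BM} and for goodness-of-fit testing \cite{In}, and we borrow the random-sign alternatives of these works. Lemma \ref{log} adapts a known construction to $\R^d$. Its Taylor expansion comes from \cite{BM,KP}, and its multiscale treatment of the cubic term from \cite{TLRV}; see also \cite{MTR} and the three-scale version in \cite{CD}. Taking medians of independent estimates goes back to \cite{NY}.

These results do not cover the present problem, in which the weight multiplying $\ln f$ is unknown and is defined recursively from the marginals of $f$. Lemma \ref{weak} deals with this. It shows that the criterion and its gradient are Lipschitz in those marginals for a weak seminorm, in which estimation is possible at the rate $m^{-1/2}$.
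\end{remark}

Section 2 defines the estimators, Section 3 states the results and Section 4 compares the two criteria. The proofs are in the appendices.

\Sec{2. The algorithm}
\Sub{2.1.}{The model}

We fix $d\ge2$, a real $s\ge2$ and the number of steps $k\ge1$. The integers $p_0$ and $p_1$ below are sufficiently large and depend only on $(d,s,k)$; see Appendix A.2.

\Sub{2.1.1.}{The instrumental density}

The algorithm commutes with affine changes of variable, so we take $g$ spherical and centred. Its marginals then all equal one density $g_*$. Put
\[
\ip uv=\int uvg,\qquad E_au(x)=\frac{(ug)_a(a^\top x)}{g_*(a^\top x)}.
\]
Thus $E_a$ is the conditional expectation given $a^\top x$ under $g$, and it is self-adjoint.

Let $W:[0,\infty)\to[1,\infty)$ be continuous and non-decreasing, and write $W(x)=W(|x|)$. We assume throughout:

\smallskip\noindent$(G)$: $g$ is positive and smooth, and there is $C_0$ such that, for all $x$, $|y|\le1$, $a\in S$, $|\alpha|\le s+1$ and $0\le p\le p_0$,
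\begin{gather*}
|x|\le C_0W(x),\qquad W(x+y)\le C_0W(x)^2,\qquad g(x)\le C_0W(x)^{-p_0},\\
|\partial^\alpha g(x+y)|\le C_0W(x)g(x),\qquad E_aW^p(x)\le C_0W(a^\top x)^p.
\end{gather*}

\begin{example}\label{exG}\rm
The standard Gaussian density satisfies $(G)$ with $W(x)=e^{|x|^2/(4p_0)}$. A Student density with at least $p_0$ degrees of freedom satisfies $(G)$ with $W(x)=1+|x|$.
\end{example}

\Sub{2.1.2.}{The criterion}

Let $|u|_{\sigma,x}$ be the H\"older $C^\sigma$ norm of $u$ on the closed unit ball centred at $x$. For integer $\sigma$, this is the usual norm on $\sigma$ times continuously differentiable functions. Put $\|u\|_s=\sup_x|u|_{s,x}/W(x)$ and define the convex set
\[
\cR(L)=\{r:\ \ip r1=1,\ \|r\|_s\le L,\ r\ge1/(LW)\}.
\]
For $r\in\cR(L)$ and $\theta=(b_1,\dots,b_j)\in S^j$, define $u_i=u_i(\theta;r)$ and $\Phi_j$ by
\begin{equation}\label{rec}
u_0=1,\qquad u_i=u_{i-1}\frac{E_{b_i}r}{E_{b_i}u_{i-1}},\qquad \Phi_j(\theta;r)=\ip{u_j}{\ln u_j-\ln r}.
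\end{equation}
These are even in each $b_i$, and $\ip{u_i}1=1$. For $r=f/g$, the direction $a_j$ of (\ref{touboul}) minimises
\[
\phi_j(a)=\Phi_j(a_1,\dots,a_{j-1},a;r),
\]
and $g^{(j)}=g\,u_j(a_1,\dots,a_j;r)$. The symbol $\nabla$ denotes the gradient on $S$ with respect to the last direction, viewed as a vector of $\R^d$. Directions are compared through $\Delta(a,b)=\min(|a-b|,|a+b|)$.

\Sub{2.2.}{Stochastic outline of the algorithm}

Put $q=4^kd$ and $J=5k(2q+1)+3$. We split the sample into $J$ blocks of size $n=\lfloor m/J\rfloor$. Let $\tau=n^{-\beta}$ and let $\Gamma$ be a maximal $\tau$-separated subset of $S$.

In dimension $1$ or $d$, $\cK$ denotes a smooth even kernel supported in the ball of radius $1/2$, with integral $1$ and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Its rescaling to bandwidth $h$ is $\cK_h$. With the convention $x_0=1$, we define for a signed measure $\mu$
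\[
[\mu]_\theta=\sum_{i=1}^j\sum_{l=0}^d\sup\Big\{\Big|\int x_l\,\zeta(b_i^\top x)\,d\mu(x)\Big|:\ \zeta\in C^1(\R),\ |\zeta|+|\zeta'|\le W^{p_1}\Big\}.
\]

Suppose that $\hat a_1,\dots,\hat a_{j-1}$ have been found. For each $a\in\Gamma$, put $\theta=(\hat a_1,\dots,\hat a_{j-1},a)$ and proceed as follows, with new blocks which are the same for all $a$.

\noindent$\bullet$ With the empirical measure $\Pn_n$ of one block, choose $\tilde r\in\cR(L)$ minimising $[\tilde rg-\Pn_n]_\theta$ to within $n^{-1/2}$. Put $\tilde u=u_j(\theta;\tilde r)$, and compute $\nabla\tilde u$ with $\tilde r$ held fixed.

\noindent$\bullet$ Lemma \ref{log} builds from four blocks an estimator $\hat\Lambda(w)$ of $\ip w{\ln r}$, for a given function $w$. Form
\begin{equation}\label{copy}
\ip{\tilde u}{\ln\tilde u}-\hat\Lambda(\tilde u)\qquad\text{and}\qquad\ip{\nabla\tilde u}{\ln\tilde u}-\hat\Lambda(\nabla\tilde u).
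\end{equation}

\noindent$\bullet$ Do this $2q+1$ times on disjoint blocks. Let $\hat\Phi(a)$ and $\hat G(a)$ be the coordinatewise medians of the two quantities (\ref{copy}).

\noindent We then set
\[
\Gamma'=\{a\in\Gamma:\ \hat\Phi(a)\le\min_\Gamma\hat\Phi+\tau^{1/2}\},\qquad \hat a_j=\arg\min_{a\in\Gamma'}|\hat G(a)|.
\]

Once all the directions are found, one more block is used for the marginals. With $h(t)=\min\{1,(ng_*(t))^{-1/(2s+1)}\}$, let $\hat\rho_j(t)$ be the point of the interval $[1/(C_0LW(t)),\,C_0LW(t)]$ nearest to
\[
\frac1n\sum_{l=1}^n\frac{\cK_{h(t)}(t-\hat a_j^\top X_l)}{g_*(\hat a_j^\top X_l)}.
\]
Finally,
\[
\hat u_0=1,\qquad \hat u_j(x)=\hat u_{j-1}(x)\frac{\hat\rho_j(\hat a_j^\top x)}{E_{\hat a_j}\hat u_{j-1}(x)},\qquad \hat g^{(j)}=\frac{\hat u_j\,g}{\ip{\hat u_j}1}.
\]
The last two blocks are kept for the test of Section 3.3.

\Sec{3. Results}
\Sub{3.1.}{Convergence results}
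\Sub{3.1.1.}{Hypotheses on $f$}

Let $\cF_k(L,\kappa)$ be the set of densities $f$ satisfying:

\smallskip\noindent$(H1)$: $r=f/g$ belongs to $\cR(L)$.

\noindent$(H2)$: for $j\le k$ and $a\in S$, $\phi_j(a)-\phi_j(a_j)\ge\kappa\Delta(a,a_j)^2$, and $|\nabla\phi_j(a)|\ge\kappa\Delta(a,a_j)$ whenever $\Delta(a,a_j)\le\kappa$.

\smallskip
We call $f$ {\it $k$-regular} if it belongs to $\cF_k(L,\kappa)$ for some $L$ and some $\kappa>0$. Under $(H1)$ the $\phi_j$ are $C^2$. Regularity then just means that each minimiser $a_j$ is unique up to sign and has a positive definite Hessian. This is the analogue on $S$ of the separation and invertibility hypotheses of \cite{T1}. The tail condition in $(H1)$ replaces the domination hypotheses of \cite{T1}; it does not follow from them.

One lower bound also uses:

\smallskip\noindent$(H3)$: the map $\theta\mapsto u_k(\theta;r)\in L^1(g)$ has an injective differential at $(a_1,\dots,a_k)$.

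\smallskip
The following proposition shows that these hypotheses define non-empty open sets.

\begin{proposition}\label{open}
1/ Let $f_0=r_0g$ be $k$-regular, with $r_0\in\cR(L)$. There is $\kappa>0$ such that $rg\in\cF_k(2L,\kappa)$ for all $r\in\cR(2L)$ with $\|r-r_0\|_s$ small enough. The directions depend continuously on $r$, and $(H3)$ persists if it holds at $f_0$.

\noindent 2/ For $k=1$, $(H3)$ holds whenever $g^{(1)}\ne g$.

\noindent 3/ If $g$ is standard Gaussian and $k\le d$, there is a $k$-regular $f$ with the mean and covariance of $g$ which satisfies $(H3)$, $g^{(1)}\ne g$ and $g^{(k)}=f$.
\end{proposition}

\Sub{3.1.2.}{Rates at the $k^{\text{th}}$ step}

Our main result is the following. We write $\|Z\|_*=(\E|Z|^{2d})^{1/(2d)}$.

\begin{theorem}\label{upper}
There is a constant $C$ such that, for all $m\ge J$, $f\in\cF_k(L,\kappa)$, $j\le k$ and $x\in\R^d$,
\[
\|\Delta(\hat a_j,a_j)\|_*\le Cm^{-\beta}
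\]
and
\[
\big\|\hat g^{(j)}(x)-g^{(j)}(x)\big\|_*+\Big\|\int|\hat g^{(j)}-g^{(j)}|\Big\|_*+\big\|K(\hat g^{(j)},f)-K(g^{(j)},f)\big\|_*\le CR_m.
\]
Each of these four errors also tends to zero almost surely.
\end{theorem}

\Sub{3.2.}{Optimality of the rates}

Let $\cU_\eta(f_0)$ be the set of densities $f_0(1+\omega)$ with $\|\omega\|_{C^s(\R^d)}<\eta$ which have the mean and covariance of $f_0$. If $f_0$ is $k$-regular and $\eta$ is small, Theorem \ref{upper} holds uniformly on this set, by Proposition \ref{open}. The next theorem shows that its rates cannot be improved there.

\begin{theorem}\label{lower}
Let $f_0=r_0g$ be $k$-regular, with the mean and covariance of $g$ and with $g^{(1)}\neq g$. Consider one of the following targets $T(f)$, with loss $\ell$ and rate $v_m$:

\noindent(a) the direction $a_1$, with loss $\Delta$ and $v_m=m^{-\beta}$;

\noindent(b) the value $g^{(1)}(x^\circ)$, with absolute loss and $v_m=R_m$, where $x^\circ$ is any point of the non-empty open set $\{\nabla u_1(a_1;r_0)\ne0\}$;

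\noindent(c) the density $g^{(k)}$, with $L^1$ loss and $v_m=R_m$, assuming $(H3)$ at $f_0$ if $d>4s+4$.

\noindent For every sufficiently small $\eta>0$ there is $c>0$ such that, for all large $m$,
\[
\inf_{\hat T}\ \sup_{f\in\cU_\eta(f_0)}\PP_f\big(\ell(\hat T,T(f))\ge cv_m\big)\ge\frac14,
\]
the infimum being over all estimators.
\end{theorem}

The statements of \cite{T1,T2} concern a fixed density. The rates are optimal in that sense too.

\begin{corollary}\label{baire}
In each case of Theorem \ref{lower}, fix a small $\eta$, a sequence of estimators and a sequence $v_m'=o(v_m)$. The densities at which the loss is $O_\PP(v'_m)$ form a meagre subset of $\cU_\eta(f_0)$, for the $C^s$ norm of $\omega$. In particular, there is an estimator of $a_1$ which is $\sqrt m$-consistent at every point of $\cU_\eta(f_0)$ if and only if $d\le4s$.
\end{corollary}

\Sub{3.3.}{A stopping rule for the procedure}

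The algorithm should stop at step $k$ if
\[
(H_0):\quad K(g^{(k)},f)=0.
\]
The test of $(H_0)$ in \cite[Corollary 1]{T1} is normalised by the variance of a function which vanishes identically under $(H_0)$. We use a quadratic statistic instead.

Partition $\R^d$ into congruent cubes $Q$ of diameter $1$, with centres $x_Q$. Put $N_Q=ng(x_Q)$, and let $\Omega$ be the union of the finitely many cubes with $N_Q>1$. To a block we attach the measure
\begin{equation}\label{nu}
\nu=\frac1n\sum_{l=1}^n\frac{\delta_{X_l}}{g(X_l)},
\end{equation}
whose mean has density $r$. Let $\nu$ and $\nu'$ come from the last two blocks. With $\hat u=\hat g^{(k)}/g$ and $h_Q=N_Q^{-2/(4s+d)}$, put
\[
T_m=\sum_{Q\subset\Omega}\int_Q(\cK_{h_Q}*\nu-\hat u)(\cK_{h_Q}*\nu'-\hat u)\,Wg,\qquad\varrho_m=m^{-4s/(4s+d)}.
\]
The following theorem shows that $\varrho_m$ is the exact separation rate in every dimension.

\begin{theorem}\label{test}
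1/ For every $\alpha\in(0,1)$ there are constants $t,t'$ such that, for all $m\ge J$ and $f\in\cF_k(L,\kappa)$,
\[
\PP_f(T_m>t\varrho_m)\le\alpha\ \text{ under }(H_0),\qquad \PP_f(T_m>t\varrho_m)\ge1-\alpha\ \text{ if }K(g^{(k)},f)\ge t'\varrho_m.
\]
2/ Let $f_0$ be $k$-regular and satisfy $(H_0)$. For every small $\eta>0$ there is $c>0$ such that, for large $m$, no test of $f_0$ against $\{f\in\cU_\eta(f_0):K(g^{(k)},f)\ge c\varrho_m\}$ has both error probabilities uniformly below $1/4$.
\end{theorem}

\Sec{4. Comparison of the optimisation methods}

The same construction applies to Huber's criterion, and the dimension then disappears from the rates.

\begin{theorem}\label{hub}
Define $a_j$ and $g^{(j)}$ by (\ref{update}) and (\ref{huber}), and read $(H2)$ with the criterion (\ref{huber}). Replace (\ref{copy}) by the means of $-\ln\tilde u$ and $-\nabla\ln\tilde u$ over an independent block. Then Theorem \ref{upper} holds for every $d$ with $\beta$ replaced by $1/2$ throughout. The rates are thus $m^{-1/2}$ for the directions and $m^{-s/(2s+1)}$ for the densities.
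\end{theorem}

\begin{remark}\rm
Section 4.2 of \cite{T1} asserts that the two criteria have the same first direction. This is not true in general. The density of Proposition \ref{open}.3 with $k=1$ is regular for both criteria, and so are its neighbours (Appendix C). When $d>4s$, Huber's direction is $\sqrt m$-estimable on such a neighbourhood and Touboul's is not.
\end{remark}

\Sec{Conclusion}

Relative entropy minimisation keeps the one-dimensional rate exactly up to dimension $4s+4$, and parametric accuracy for its directions exactly up to dimension $4s$.

These results have some limits. They concern a fixed number of steps and, as in \cite{T1}, a known $g$. They require the tail condition $(H1)$. The estimators use $s$, $L$ and $W$, and the test threshold also uses $\kappa$. We make no claim about computational cost, nor about the optimality of $R_m$ for the third loss in (\ref{losses}).

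\Sec{A. Reminders}
\Sub{A.1.}{Classical inequalities}

We use the following facts; see \cite{Ro} for the first and \cite{Ts} for the others.

\noindent$\bullet$ (Rosenthal) For independent centred $\xi_i$ and $b\ge2$, $\E|\sum\xi_i|^b\le C_b\{(\sum\E\xi_i^2)^{b/2}+\sum\E|\xi_i|^b\}$.

\noindent$\bullet$ (Hoeffding) For independent uniform signs $\lambda_i$, $\PP\{|\sum\lambda_ic_i|>t(\sum c_i^2)^{1/2}\}\le2e^{-t^2/2}$.

\noindent$\bullet$ (Pinsker, Le Cam) $\frac12\|P-P'\|_1^2\le K(P,P')\le\chi^2(P,P')$. The two error probabilities of any test between $P$ and $P'$ add up to at least $1-\frac12\chi^2(P,P')^{1/2}$.

\noindent$\bullet$ (Varshamov--Gilbert) For $M\ge8$, the set $\{\pm1\}^M$ contains at least $2^{M/8}$ points at mutual Hamming distances at least $M/8$.

\noindent$\bullet$ (Fano) If $I\ge2$ laws satisfy $K(P_i,P')\le A$ for some $P'$, every rule for identifying $i$ has maximal error probability at least $1-(A+\ln2)/\ln I$.

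\Sub{A.2.}{Useful lemmas}

The constants $C,c>0$ may depend on $d,s,k,g,W,L,\kappa$ and the kernels. Exponents denoted by $p$ depend only on $(d,s,k)$. Both may change from line to line. The proofs apply finitely many operations, each of which changes $p$ in a way that does not involve $p_0$. We choose $p_1$ in Lemma \ref{weak}, and then $p_0$ so large that $(G)$ applies to every exponent that occurs. Since $g\le C_0W^{-p_0}$ and $W\ge c(1+|x|)$, we can also arrange that each product $W^pg^b$ that occurs, with $b=b(d,s)>0$, is bounded, integrable and summable over the points $x_Q$.

A function is {\it $\sigma$-tame} if $|u|_{\sigma,x}\le CW(x)^p$. For $\sigma=0$ we only require measurability and this bound. A function of some directions and of $x$ is {\it jointly tame} if it is $C^2$ in all its variables, with derivatives of order at most $2$ bounded by $CW(x)^p$. These bounds are always uniform in $r\in\cR(L)$ and in the directions. They justify all the differentiations under integrals below.

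Tameness is preserved by sums and products. It is preserved by reciprocals and logarithms for functions bounded below by $cW^{-p}$. A tame function of the form $\zeta(a^\top x)$ has a tame profile $\zeta$, as one sees by taking $x=ta$.

\begin{lemma}\label{cond}
1/ $g_*(a^\top x)\ge cW(x)^{-2}g(x)$, and $E_a(W^pg^{-\gamma})\le CW^{p'}g^{-\gamma}$ with $p'=p'(p,d,s)$.

\noindent2/ For $|t-t'|\le1$, $g_*(t')\le CW(t)g_*(t)$.

\noindent3/ $E_a$ preserves $\sigma$-tameness for $\sigma\in\{0,1,2,s\}$. It also preserves joint tameness, with $a$ counted among the variables. If $u\ge cW^{-p}$, then $E_au\ge c'W^{-p}$.
\end{lemma}
\noindent{\it Proof.} By $(G)$, $g(x+y)\ge cW(x)^{-2}g(x)$ for $|y|\le1$. Integrating over such $y\in a^\perp$ gives the first inequality. With $p''=(p+d\gamma)/(1-\gamma)$, H\"older's inequality on the hyperplane $\{a^\top x=t\}$ gives
\[
(W^pg^{1-\gamma})_a(t)\le\big[(W^{p''}g)_a(t)\big]^{1-\gamma}\big[(W^{-d})_a(t)\big]^\gamma\le CW(t)^{p''}g_*(t)^{1-\gamma}.
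\]
Dividing by $g_*(t)$ and using the first inequality proves 1/.

If $u$ is $\sigma$-tame, then
\[
|(ug)_a|_{\sigma,t}\le C\int_{a^\perp}|ug|_{\sigma,ta+y}\,dy\le C(W^{p+1}g)_a(t)\le CW(t)^{p+1}g_*(t).
\]
The case $u=1$ gives 2/. It also shows that $g_*/g_*(t)$ and its reciprocal have $C^\sigma$ norm at most $CW(t)^p$ on $[t-1,t+1]$. Hence $(ug)_a/g_*$ is $\sigma$-tame.

Near a fixed $a^\circ$, write $a=U(a)a^\circ$ with $U(a)$ a smooth family of rotations. Then
\[
E_au(x)=\big[E_{a^\circ}(u\circ U(a))\big](U(a)^\top x).
\]
Composition with $U(a)$ or its transpose preserves joint tameness, because $|x|\le C_0W(x)$. The preceding bound, applied also to derivatives in the directions, then gives joint tameness. The last assertion follows from Jensen's inequality $1/E_au\le E_a(1/u)$.\fin

\begin{lemma}\label{smooth}
Let $r,r'\in\cR(L)$ and $j\le k$.

\noindent1/ The functions $u_j$, $1/u_j$ and $\ln u_j$ are $s$-tame and jointly tame. The derivatives of order at most $2$ of $u_j(\cdot;r)-u_j(\cdot;r')$ are bounded by $C\|r-r'\|_sW^p$. Moreover,
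\[
\|\Phi_j(\cdot;r)\|_{C^2(S^j)}\le C,\qquad\|\Phi_j(\cdot;r)-\Phi_j(\cdot;r')\|_{C^2(S^j)}\le C\|r-r'\|_s.
\]
2/ Let $w_0=1$ and $w_i=w_{i-1}e_i/E_{b_i}w_{i-1}$, where $e_i>0$ and $e_i$, $1/e_i$ are $0$-tame. Then $w_i$ and $1/w_i$ are $0$-tame, and
\begin{equation}\label{prop}
|w_i-u_i|\le CW^p\big(|w_{i-1}-u_{i-1}|+E_{b_i}|w_{i-1}-u_{i-1}|+|e_i-E_{b_i}r|\big).
\end{equation}
\end{lemma}
\noindent{\it Proof.} Tameness follows from (\ref{rec}) and Lemma \ref{cond}, by induction. For the differences, use the linearity of $E_a$ and the identities
\[
uv-u'v'=(u-u')v+u'(v-v'),\quad \frac1u-\frac1{u'}=\frac{u'-u}{uu'},\quad\ln\frac u{u'}=\int_0^1\frac{u-u'}{u'+t(u-u')}\,dt.
\]
Each resulting term is one difference multiplied by tame factors. Integration against $g$ gives the bounds on $\Phi_j$.\fin

\medskip
We will often differentiate a function $\zeta(a,a^\top x)$ in $a$ along a tangent vector $v\perp a$. The result is
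\begin{equation}\label{ridge}
(\partial_v\zeta)(a,a^\top x)+(v^\top x)\,(\partial_t\zeta)(a,a^\top x).
\end{equation}

\Sec{B. Study of the sample}

The first lemma controls the effect of the unknown marginals.

\begin{lemma}\label{weak}
For $r,\tilde r\in\cR(L)$ and $\theta\in S^j$, put $\Psi(\theta;\tilde r)=\ip{u_j(\theta;\tilde r)}{\ln u_j(\theta;\tilde r)-\ln r}$. If $p_1$ is large enough, then
\[
|\Psi(\theta;\tilde r)-\Psi(\theta;r)|+|\nabla\Psi(\theta;\tilde r)-\nabla\Psi(\theta;r)|\le C\,[(\tilde r-r)g]_\theta.
\]
\end{lemma}
\noindent{\it Proof.} Put $\delta=\tilde r-r$ and $r_t=r+t\delta\in\cR(L)$, for $0\le t\le1$. Write $u_i=u_i(\theta;r_t)$, $E_i=E_{b_i}$ and $\rho_i=E_ir_t/E_iu_{i-1}$, and let a dot denote the derivative in $t$. Then
\[
\dot u_i=\rho_i\dot u_{i-1}+\frac{u_{i-1}}{E_iu_{i-1}}\,(E_i\delta-\rho_iE_i\dot u_{i-1}).
\]
Put $A_iz=E_i(zu_{i-1})/E_iu_{i-1}$. Since $E_i$ is a conditional expectation and $\rho_i$ depends only on $b_i^\top x$,
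\begin{equation}\label{adj}
\ip z{\dot u_i}=\ip{A_iz}\delta+\ip{\rho_i(z-A_iz)}{\dot u_{i-1}}.
\end{equation}
If $z$ is $1$-tame, so are $A_iz$ and $\rho_i(z-A_iz)$, and $A_iz$ depends only on $b_i^\top x$. We iterate (\ref{adj}) down to $\dot u_0=0$. For $p_1$ large enough in terms of the growth exponent of $z$, this gives
\begin{equation}\label{adj2}
|\ip z{\dot u_i}|\le C[\delta g]_\theta.
\end{equation}

Now take the jointly tame function $z=\ln u_j-\ln r$. As $\ip1{\dot u_j}=0$, we have $\frac{d}{dt}\Psi(\theta;r_t)=\ip z{\dot u_j}$, and (\ref{adj2}) gives the first bound. By (\ref{adj}),
\[
\Psi(\theta;\tilde r)-\Psi(\theta;r)=\int_0^1\big\{\ip{A_jz}\delta+\ip{\rho_j(z-A_jz)}{\dot u_{j-1}}\big\}\,dt.
\]
Differentiate this identity in $b_j$. Neither $\delta$ nor $\dot u_{j-1}$ depends on $b_j$. By (\ref{ridge}), each coordinate of $\nabla(A_jz)$ has the form $\sum_{l=0}^dx_l\zeta_l(b_j^\top x)$ with $1$-tame $\zeta_l$, so the first term contributes at most $C[\delta g]_\theta$. The function $\nabla(\rho_j(z-A_jz))$ is $1$-tame, so (\ref{adj2}) bounds the second term.\fin

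\begin{lemma}\label{mindist}
For fixed $\theta$, the function $\tilde r$ of Section 2.2 satisfies $\E[(\tilde r-r)g]_\theta^2\le C/n$.
\end{lemma}
\noindent{\it Proof.} We choose $\tilde r$ measurably from a countable subset of $\cR(L)$ which is dense for locally uniform convergence. By dominated convergence, this subset is also dense for the seminorm. With $\mu=\Pn_n-f$, the triangle inequality gives $[(\tilde r-r)g]_\theta\le2[\mu]_\theta+n^{-1/2}$.

Let $H_t=\{b^\top x>t\}$ for $t>0$, and $H_t=\{b^\top x<t\}$ for $t<0$. Writing an admissible $\zeta$ as $\zeta(0)$ plus the integral of $\zeta'$, we get
\[
\Big|\int x_l\zeta(b^\top x)\,d\mu\Big|\le C\Big|\int x_l\,d\mu\Big|+\int_\R W(t)^{p_1}\Big|\int_{H_t}x_l\,d\mu\Big|\,dt.
\]
The first term has second moment at most $C/n$. Since $W(x)\ge W(t)$ on $H_t$,
\[
\E\Big(\int_{H_t}x_l\,d\mu\Big)^2\le\frac{W(t)^{-2p_1-4}}n\int x_l^2W^{2p_1+4}f\le\frac CnW(t)^{-2p_1-4}.
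\]
We conclude by Minkowski's inequality and $\int_\R W^{-2}<\infty$.\fin

\medskip
The last lemma treats the term of the criterion which is not a function of the marginals.

\begin{lemma}\label{log}
For every known $0$-tame $w$, there is an estimator $\hat\Lambda(w)$ based on four blocks such that $\E(\hat\Lambda(w)-\ip w{\ln r})^2\le Cn^{-2\beta}$ for all $r\in\cR(L)$. The constant depends on $w$ only through its tameness bound.
\end{lemma}
\noindent{\it Proof.} {\it Localisation.} Fix a cube $Q$ of Section 3.3 and put $N=N_Q$. We write $\lesssim$ for an inequality up to a factor $CW(x_Q)^p$. The function $v=wg/g(x_Q)$ satisfies $|v|\lesssim1$ on $Q$. It suffices to estimate $\int_Qv\ln r$ with root mean square error $\lesssim N^{-\beta}$. Indeed, multiplying by $g(x_Q)$ and summing then gives an error of at most
\[
Cn^{-\beta}\sum_QW(x_Q)^pg(x_Q)^{1-\beta}\le Cn^{-\beta}.
\]
If $N\le1$, the estimate $0$ will do, so let $N>1$. For $\nu$ as in (\ref{nu}), $\varphi$ supported in the unit ball about $x_Q$, $x\in Q$ and $h\le1$,
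\begin{equation}\label{var}
\mathrm{Var}\int\varphi\,d\nu\le\frac1n\int\frac{\varphi^2r}g\lesssim\frac1N\int\varphi^2,\qquad|\cK_h*r(x)-r(x)|\lesssim h^s.
\end{equation}

{\it Reduction to a cubic.} From one block, form $\cK_h*\nu$ with $h=N^{-1/(2s+d)}$. Truncate it to $[1/(L\sup_QW),\,L\sup_QW]$ and call the result $\hat r$. By Rosenthal's inequality,
\[
\E|\hat r(x)-r(x)|^8\lesssim h^{8s}+(Nh^d)^{-4}+(Nh^d)^{-7}\lesssim N^{-8s/(2s+d)}.
\]
Taylor's formula at $\hat r$ gives $|\ln r-\sum_{l=0}^3c_lr^l|\lesssim|r-\hat r|^4$, where the $c_l$ are explicit functions of $\hat r$ with $|c_l|\lesssim1$. The remainder has root mean square $\lesssim N^{-4s/(2s+d)}\le N^{-\beta}$. After conditioning on $\hat r$, it remains to estimate $\int_Qvr^l$ for $l=1,2,3$ and a known $|v|\lesssim1$.

{\it Bias.} Put
\[
h_3=N^{-\beta/(2s)},\qquad h_1=\max(h_3,N^{-1/d}),\qquad h_2=\sqrt{h_1h_3},
\]
and let $r_i=\cK_{h_i}*r$ and $V_i=1+(Nh_i^d)^{-1}$. If $d\le4s$, the three bandwidths coincide. Otherwise $h_1=N^{-1/d}$ and $h_3=N^{-2/(4s+d)}$. In both cases,
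\begin{equation}\label{scales}
h_1h_2^2\le h_3^2,\qquad V_1\le2,\qquad V_2\le V_3,\qquad V_2^2\le V_1V_3,\qquad V_3/N\le2N^{-2\beta}.
\end{equation}
Define
\[
P_2=2r_3r-r_3^2,\qquad P_3=3r_2^2r-2r_2^3+3r_1\{2(r_3-r_2)r+r_2^2-r_3^2\}.
\]
Expanding, we find $r^2-P_2=(r-r_3)^2$ and
\[
r^3-P_3=(r-r_2)^3+3(r_2-r_1)(r-r_2)^2+3r_1(r-r_3)^2.
\]
By (\ref{var}) and (\ref{scales}), both differences are $\lesssim h_1^sh_2^{2s}+h_3^{2s}\le2N^{-\beta}$ in absolute value.

{\it Variance.} Each monomial of $r$, $P_2$ and $P_3$ is the product of a last factor $\pi\in\{r,r_2,r_3\}$ and a leading part among
\[
1,\qquad r_3,\qquad r_2r_2,\qquad r_1r_2,\qquad r_1r_3.
\]
We estimate its integral against $v1_Q$ without bias, using a different block for each factor: $r_i$ is replaced by $\cK_{h_i}*\nu$, and $r\,dx$ by $d\nu$.

Let $Y$ be the estimate of the leading part. We have $\E(\cK_{h_i}*\nu(x))^2\lesssim V_i$, so independence and (\ref{scales}) give $\E Y(x)^2\lesssim V_3$. Given $Y$, the estimator equals $\int\varphi\,d\nu$, where $\varphi$ is $1_QvY$ or its convolution with a kernel. By (\ref{var}) and Young's inequality, the conditional variance has mean $\lesssim N^{-1}\int_Q\E Y^2\lesssim V_3/N$. The conditional mean $\int_Q(v\pi)Y$ is either deterministic or an estimator of the same form with one factor fewer, to which the same argument applies. The total variance is therefore $\lesssim V_3/N\le2N^{-2\beta}$.\fin

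\Sec{C. Discussion of the hypotheses}

\Prf{Verification of Example \ref{exG}.}
For the Gaussian density, $|\partial^\alpha g(x+y)|\le C(1+|x|)^{|\alpha|}e^{|x|}g(x)$ and $E_aW^p\le2^{(d-1)/2}W(a^\top x)^p$ for $p\le p_0$. For the Student density with $b\ge p_0$ degrees of freedom, $|\partial^\alpha g(x+y)|\le Cg(x)$. Given $a^\top x=t$, its orthogonal component is distributed as $(b+t^2)^{1/2}Z$, where the law of $Z$ is fixed and has moments of all orders below $b+1$. The other conditions are immediate.\fin

\Prf{Proof of Proposition \ref{open}.}
1/ Suppose that $a_1,\dots,a_{j-1}$ are continuous at $r_0$. By Lemma \ref{smooth} and the continuity of the second derivatives of $\Phi_j(\cdot;r_0)$, the map $r\mapsto\phi_j\in C^2(S)$ is continuous at $r_0$. For $r$ near $r_0$, the Hessian of $\phi_j$ is thus uniformly positive on a fixed small cap about $\pm a_j(f_0)$. Outside any smaller fixed cap, $\phi_j$ eventually exceeds its minimum by a fixed amount. This gives uniqueness, continuity and $(H2)$ with a common $\kappa$. By Lemma \ref{smooth}, the differential in $(H3)$ also varies continuously.

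2/ The function $\rho=f_{a_1}/g_*$ is not constant. By (\ref{ridge}), on the hyperplane $\{a_1^\top x=t\}$, $\partial_vu_1$ is affine in $v^\top x$ with slope $\rho'(t)$. Hence $\partial_vu_1\not\equiv0$ for $v\ne0$.

3/ Take a smooth, even, compactly supported $\omega\not\equiv0$ with $\int\omega g_*=\int t^2\omega g_*=0$. Put $\rho_j=1+\eta_j\omega$ and $f=g\prod_{j\le k}\rho_j(x_j)$, where $\eta_1,\eta_2,\dots>0$ are chosen small one after the other. This density has the mean and covariance of $g$. Let $(e_j)$ be the canonical basis. At $\theta=(e_1,\dots,e_k)$ we have $u_j=\prod_{i\le j}\rho_i(x_i)$.

By (\ref{rec}) and (\ref{ridge}), the derivative of $\ln u_k$ at this point along $(v_1,\dots,v_k)$, with $v_j\perp e_j$, has the form
\[
\sum_{j\le k}(v_j^\top x)(\ln\rho_j)'(x_j)+\sum_{j\le k}\xi_j(x_j).
\]
Suppose that it vanishes. Apply $\partial_{x_i}\partial_{x_j}$ with $i\ne j$, and take $x_i$ outside the support of $\omega$. We get $(v_j)_i(\ln\rho_j)''\equiv0$, so $v_j=0$. The differential is therefore injective.

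We now show by induction on $k$ that $f$ is $k$-regular with $a_j=e_j$. For small $\eta_k$, part 1/ shows that $f$ is $(k-1)$-regular, with $a_j$ near $e_j$. If $j<k$ and $a_i=e_i$ for $i<j$, then $\phi_j$ is invariant under all sign changes of coordinates, and uniqueness forces $a_j=e_j$. At the last step, $\phi_k(e_k)=0$. If $\phi_k(a)=0$, then $\rho_k(x_k)$ is a function of $a^\top x$, so $a=\pm e_k$. At this zero the Hessian is $v\mapsto\ip{(\partial_vu_k)^2}{1/r}$, which is positive definite by injectivity.

Huber's criterion has the same zeros and the same Hessian at a zero, and it satisfies the bounds of Lemma \ref{smooth}. So the proofs of 1/ and 3/ apply to it as well.\fin

\Sec{D. Proofs}

\Prf{Proof of Theorem \ref{upper}.}
{\it The criterion on the grid.} Fix $j$, condition on the blocks of the earlier steps, and let $\theta=(\hat a_1,\dots,\hat a_{j-1},a)$. Since $\ip{\nabla\tilde u}1=0$, we have $\nabla\Psi(\theta;\tilde r)=\ip{\nabla\tilde u}{\ln\tilde u-\ln r}$. By Lemmas \ref{weak}, \ref{mindist} and \ref{log}, the quantities (\ref{copy}) therefore estimate $\Phi_j(\theta;r)$ and $\nabla\Phi_j(\theta;r)$ with mean square error at most $C\tau^2$.

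A median errs by more than $t\tau$ only if $q+1$ of the copies do. This has probability at most $Ct^{-2q-2}$. Hence
\[
Z(a)=\tau^{-1}\big(|\hat\Phi(a)-\Phi_j(\theta;r)|+|\hat G(a)-\nabla\Phi_j(\theta;r)|\big)
\]
satisfies $\E Z(a)^{2q}\le C$. Put $Z_j=\max_{a\in\Gamma}Z(a)(1+\Delta(a,a_j)/\tau)^{-1/4}$. At most $C(1+t)^{d-1}$ points of $\Gamma$ satisfy $\Delta(a,a_j)\le t\tau$, and $q/2>d-1$. Therefore
\[
\E Z_j^{2q}\le C\sum_{a\in\Gamma}(1+\Delta(a,a_j)/\tau)^{-q/2}\le C.
\]

{\it The directions.} Put $z_i=\Delta(\hat a_i,a_i)/\tau$ and $Y=1+Z_j+\sum_{i<j}z_i$. By Lemma \ref{smooth}, for all $a\in\Gamma$,
\begin{equation}\label{grid}
|\hat\Phi(a)-\phi_j(a)|+|\hat G(a)-\nabla\phi_j(a)|\le CY\tau(1+\Delta(a,a_j)/\tau)^{1/4}\le C'Y\tau^{3/4}.
\end{equation}
Let $c_1$ be a small constant, and suppose first that $Y\tau^{1/4}\le c_1$. Then $\tau\le c_1^4$, and the errors (\ref{grid}) are at most $\tau^{1/2}/4$. Take $a^\circ\in\Gamma$ within $\tau$ of $a_j$. As $\phi_j(a^\circ)-\phi_j(a_j)\le C\tau\le\tau^{1/2}/2$, we have $a^\circ\in\Gamma'$. Every $a\in\Gamma'$ satisfies $\phi_j(a)-\phi_j(a_j)\le2\tau^{1/2}$, and hence $\Delta(a,a_j)\le\kappa$ by $(H2)$. We now use $(H2)$ again, with $|\hat G(\hat a_j)|\le|\hat G(a^\circ)|$, $|\nabla\phi_j(a^\circ)|\le C\tau$ and (\ref{grid}):
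\[
\kappa\tau z_j\le|\nabla\phi_j(\hat a_j)|\le CY\tau(1+z_j)^{1/4}.
\]
Thus $z_j\le CY^{4/3}$. If instead $Y\tau^{1/4}>c_1$, then $z_j\le2/\tau\le CY^4$.

In all cases $z_j\le CY^4$. By induction, $z_j$ has a bounded moment of order $2q/4^j\ge2d$. This proves the first assertion.

{\it The densities.} Condition on $\hat\theta=(\hat a_1,\dots,\hat a_k)$, and let $a=\hat a_j$. By $(G)$ and Jensen's inequality, $f_a(t)/g_*(t)$ lies in the truncation interval, so truncation does not increase the error.

Suppose that $ng_*(t)>1$. By Lemma \ref{cond}, the untruncated estimate has bias at most $CW(t)^ph(t)^s$. By Lemma \ref{cond}.2 and Rosenthal's inequality, its centred part has $\|\cdot\|_*$ norm at most $CW(t)^p(ng_*(t)h(t))^{-1/2}$. If $ng_*(t)\le1$, truncation alone bounds the error by $CW(t)$. In both cases, for $t=a^\top x$,
\[
\|\hat\rho_j(t)-E_ar(x)\|_*\le CW(t)^p(ng_*(t))^{-\gamma}\le CW(x)^{p'}(ng(x))^{-\gamma}.
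\]
By (\ref{prop}), Minkowski's inequality and Lemma \ref{cond}.1, a bound of the same form holds for $\|\hat u_j(x)-u_j(\hat\theta;r)(x)\|_*$, by induction on $j$.

Replacing $\hat\theta$ by the true directions changes $u_j$ by at most $CW^p\sum_i\Delta(\hat a_i,a_i)$. Removing the conditioning, we obtain $\|\hat u_j(x)-g^{(j)}(x)/g(x)\|_*\le CR_mW(x)^pg(x)^{-\gamma}$. Integration gives $\|\ip{\hat u_j}1-1\|_*\le CR_m$. Also $c\le\ip{\hat u_j}1\le C$, because $\hat u_j$ and $1/\hat u_j$ are $0$-tame. Hence
\begin{equation}\label{key}
\|\hat g^{(j)}(x)-g^{(j)}(x)\|_*\le CR_m\,W(x)^pg(x)^{1-\gamma}.
\end{equation}
The function $W^pg^{1-\gamma}$ is bounded and integrable, which gives the pointwise and $L^1$ bounds. The ratios $\hat g^{(j)}/f$ and $g^{(j)}/f$ lie between $cW^{-p}$ and $CW^p$. By the mean value theorem,
\[
|K(\hat g^{(j)},f)-K(g^{(j)},f)|\le C\int W^p|\hat g^{(j)}-g^{(j)}|,
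\]
and (\ref{key}) gives the third bound. Finally $2d\min(\beta,\gamma)>1$, so almost sure convergence follows from the Borel--Cantelli lemma.\fin

\Prf{Proof of Theorem \ref{lower}.}
Constants may now depend on $f_0$ and $x^\circ$. We use densities $f_0+\varphi$, where $\varphi$ is supported in a fixed compact set, is orthogonal to the polynomials of degree at most $2$, and satisfies $\|\varphi\|_{C^s}\le Cc_0$. The constant $c_0$ is small and does not depend on $m$. These densities lie in $\cU_\eta(f_0)$. By Proposition \ref{open}, their directions, with suitable signs, can be made as close as we wish to $\theta_0=(a_1,\dots,a_k)$.

\smallskip{\it Step 1: random oscillations.} This step holds for all $d\ge2$. Fix a ball $B$, and put $h=m^{-2/(4s+d)}$ and $\e=c_0h^s$. Let $\psi$ be smooth, supported in the open unit cube and orthogonal to the polynomials of degree at most $s$, with $\int\psi^2=1$. Place $M\asymp h^{-d}$ cubes of a grid of mesh $h$ in $B$, and let $\psi_i$ be the translate of $\psi(\cdot/h)$ to the $i$th cube. For independent uniform signs $\lambda_i$, put
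\[
\varphi_\lambda=\e\sum_i\lambda_i\psi_i,\qquad f_\lambda=f_0+\varphi_\lambda,\qquad r_\lambda=f_\lambda/g.
\]
Note that $\int\varphi_\lambda^2\ge c\e^2$. Let $\bar P$ be the mean of the laws $f_\lambda^{\otimes m}$. With $\lambda'$ an independent copy of $\lambda$,
\begin{align*}
1+\chi^2(\bar P,f_0^{\otimes m})&=\E\Big(1+\e^2\sum_i\lambda_i\lambda_i'\int\frac{\psi_i^2}{f_0}\Big)^m\\
&\le\cosh(Cm\e^2h^d)^M\le\exp(Cm^2\e^4h^d)=\exp(Cc_0^4).
\end{align*}
Le Cam's inequality then gives the following for small $c_0$.

\smallskip\noindent$(*)$ If $\Lambda_m$ is a set of sign vectors whose probability tends to $1$, then for large $m$ no test of $f_0$ against $\{f_\lambda:\lambda\in\Lambda_m\}$ has both errors uniformly below $1/4$.

\smallskip
A hyperplane meets at most $Ch^{1-d}$ of the cubes. For $l=0,1$, the derivatives of order $l$ of $(\psi_i)_a(t)$ in $(a,t)$ are $O(h^{d-1-l})$, and they vanish unless the hyperplane $\{a^\top x=t\}$ meets the $i$th cube. The function $(\varphi_\lambda)_a(t)$ has bounded support, and its derivatives up to order $2$ are bounded uniformly in $m$ and $\lambda$. We may therefore apply Hoeffding's inequality on a net of size polynomial in $m$. With probability tending to $1$, for all $a\in S$,
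\begin{equation}\label{marg}
|E_a(r_\lambda-r_0)|\le C\e h^{(d-1)/2}\sqrt{\ln m},\qquad|\nabla E_a(r_\lambda-r_0)|\le CW\e h^{(d-3)/2}\sqrt{\ln m}.
\end{equation}
By (\ref{prop}), this implies
\begin{equation}\label{iter}
\sup_\theta|u_k(\theta;r_\lambda)-u_k(\theta;r_0)|\le CW^p\e h^{(d-1)/2}\sqrt{\ln m}.
\end{equation}

\smallskip{\it Step 2: the rate $m^{-4s/(4s+d)}$ for $d>4s$.} Here $(d-3)/2>2s-3/2>s$, so the bounds (\ref{marg}) and (\ref{iter}) are $o(\e^2)W^p$. Put $u=u_1(a_1;r_0)$ and $w=\nabla u_1(a_1;r_0)$. By Proposition \ref{open}.2, $w\not\equiv0$. In cases (a) and (c), choose any $x^\circ$ with $w(x^\circ)\ne0$. Let $H$ be the Hessian of $\Phi_1(\cdot;r_0)$ at $a_1$. We take for $B$ a ball about $x^\circ$ on which $w(x^\circ)^\top H^{-1}w\ge c>0$.

The variable $\ip w{\varphi_\lambda/f_0}$ is centred, with standard deviation $O(\e h^{d/2})$. So it is $o(\e^2)$ with probability tending to $1$. Let $\Lambda_m$ be the set on which this bound and (\ref{marg}) hold. We have $\ip w{\ln u-\ln r_0}=\nabla\Phi_1(a_1;r_0)=0$. Hence, uniformly on $\Lambda_m$,
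\begin{align*}
\nabla\Phi_1(a_1;r_\lambda)&=\ip w{\ln u-\ln r_\lambda}+o(\e^2)\\
&=-\ip w{\ln(1+\varphi_\lambda/f_0)}+o(\e^2)=\tfrac12\ip w{\varphi_\lambda^2/f_0^2}+o(\e^2).
\end{align*}
Let $v_\lambda\in a_1^\perp$ be the first direction of $f_\lambda$, in normal coordinates at $a_1$. Then $0=\nabla\Phi_1(a_1;r_\lambda)+H_\lambda v_\lambda$, where $H_\lambda$ is the mean Hessian of $\Phi_1(\cdot;r_\lambda)$ on the segment $[0,v_\lambda]$. By Lemma \ref{smooth}, $H_\lambda\to H$ as $c_0\to0$, uniformly in $m$ and $\lambda$. For small $c_0$ we thus have $w(x^\circ)^\top H_\lambda^{-1}w\ge c/2$ on $B$. For large $m$, this gives
\[
|v_\lambda|\le C\e^2,\qquad w(x^\circ)^\top v_\lambda\le-c\e^2.
\]

Each target consequently moves by at least $c\e^2$. For (a), we have $|v_\lambda|\ge c\e^2$. For (b), the change is $g(x^\circ)w(x^\circ)^\top v_\lambda+o(\e^2)$, by (\ref{marg}). For (c), let $\theta_\lambda$ be the directions of $f_\lambda$. By $(H3)$,
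\[
\int|u_k(\theta_\lambda;r_0)-u_k(\theta_0;r_0)|\,g\ge c|\theta_\lambda-\theta_0|\ge c\e^2,
\]
and (\ref{iter}) allows us to replace $u_k(\theta_\lambda;r_0)$ by $u_k(\theta_\lambda;r_\lambda)$.

An estimator accurate to within half this separation would give a test contradicting $(*)$. Since $\e^2=c_0^2m^{-4s/(4s+d)}$, this proves (a) for $d>4s$, and (b) and (c) for $d>4s+4$.

\smallskip{\it Step 3: the rate $m^{-\gamma}$ in (b) and (c).} For (b) we take $k=1$ in this step. Write $x=ta_k+y$ with $y\perp a_k$, and put $h=m^{-1/(2s+1)}$ and $\e=c_0h^s$. Let $\psi$ now be smooth, supported in $(-\frac12,\frac12)$ and orthogonal to $1,t,t^2$, with $\psi(0)\ne0$. Let $\omega$ be a smooth compactly supported density on $a_k^\perp$. Consider
\[
\varphi(x)=\e\,\omega(y)\sum_{i=1}^M\lambda_i\,\psi\Big(\frac{t-t_i}h\Big),\qquad r=r_0+\varphi/g,
\]
where the $\lambda_i$ are signs and the $t_i$ are $h$-separated points of a bounded interval.

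As $\int\psi=0$, we have $|\int z\varphi|\le C\e h$ for any $z$ whose gradient is bounded by $C$ on a fixed ball containing the supports. In particular, $[\varphi]_\theta\le C\e h$ for all $\theta$. Also
\[
\ip{\nabla u_j(\theta;r)}{\ln r-\ln r_0}=\int\frac{\nabla u_j(\theta;r)}{r_0}\,\varphi+O(\e^2)=O(\e h).
\]
With Lemma \ref{weak}, this gives $|\nabla\Phi_j(\theta;r)-\nabla\Phi_j(\theta;r_0)|\le C\e h$ for all $\theta$ and all $j\le k$. By $(H2)$ at $f_0$, the perturbed directions $a_j'$ satisfy
\[
\kappa\Delta(a_j',a_j)\le|\nabla\phi_j(a_j')|\le C\e h+C\sum_{i<j}\Delta(a'_i,a_i).
\]
So they all move by $O(\e h)$. The perturbed $g^{(k)}$ therefore equals $g\,u_k(\theta_0;r)+O(\e h)$, both pointwise and in $L^1$.

For (b), take $M=1$, $\lambda_1=1$ and $t_1=a_1^\top x^\circ$. The target moves by $\e\psi(0)g(x^\circ)/g_*(t_1)+O(\e h)$, while $m\chi^2(f_0+\varphi,f_0)\le Cm\e^2h=Cc_0^2$. Le Cam's inequality concludes.

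For (c), take $M\asymp1/h$, and let $\lambda$ range over a Varshamov--Gilbert set. The marginal of $g\,u_k(\theta_0;r)$ along $a_k$ is that of $f_0+\varphi$. Taking marginals contracts $L^1$ distances, so the targets are at mutual distances at least $c\e$. Moreover $mK(f_0+\varphi,f_0)\le Cm\e^2\le Cc_0^2M$. Fano's inequality concludes.

\smallskip{\it Step 4: the rate $m^{-1/2}$ in (a).} Let $\varphi$ be smooth, compactly supported and orthogonal to the polynomials of degree at most $2$. Put $r_\e=r_0+\e\varphi/g$. Then
\[
\frac d{d\e}\Phi_1(a;r_\e)=\int\Big(\ln E_ar_\e-E_a\ln r_\e-\frac{E_ar_\e}{r_\e}\Big)\varphi.
\]
Fix a unit vector $v\perp a_1$. Integrating in $\e$ and differentiating in $a$, we get $\partial_v\Phi_1(a_1;r_\e)=\e\int\chi\varphi+o(\e)$. Here, with $u=E_ar_0$ and everything evaluated at $a=a_1$,
\[
\chi=\Big(\frac1u-\frac1{r_0}\Big)\partial_vu-\partial_vE_a\ln r_0.
\]

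We claim that $\chi$ is not a polynomial of degree at most $2$. Suppose that it is, and write $u=\rho(a_1^\top x)$. Take $t$ with $\rho'(t)\ne0$. By (\ref{ridge}), on the hyperplane $\{a_1^\top x=t\}$ the functions $\partial_vu$ and $\partial_vE_a\ln r_0$ are affine, and the first is not constant. On this hyperplane, $\partial_vu/r_0$ is thus a polynomial of degree at most $2$. It vanishes wherever $\partial_vu$ does, so it is divisible by $\partial_vu$. Hence $1/r_0$ is affine on the hyperplane and, being positive, is constant there.

It follows that $r_0=u$ on the open set $\{\rho'(a_1^\top x)\neq0\}$. On that set, (\ref{ridge}) shows that the derivative of $\chi$ in $x$ along $v$ is $-(\ln\rho)'(a_1^\top x)$. So $(\ln\rho)'$ agrees with a fixed affine function $A$ wherever it is non-zero. By continuity, it equals $0$ or $A$ on each component of $\{A\ne0\}$. Since it is $C^1$ and not identically zero, it equals $A$ everywhere. Thus $\ln\rho$ is a polynomial of degree at most $2$. As $f_0$ and $g$ have the same mean and covariance, $\int(\rho-1)\ln\rho\;g_*=0$. This forces $\rho\equiv1$, contrary to $g^{(1)}\ne g$, and proves the claim.

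We can therefore choose $\varphi$ with $\int\chi\varphi\ne0$. The gradient of $\Phi_1(\cdot;r_\e)$ is Lipschitz and vanishes at its minimiser, so the direction moves by at least $c\e$. Le Cam's inequality with $\e=c_0m^{-1/2}$ completes the proof.\fin

\Prf{Proof of Corollary \ref{baire}.}
Through $\omega$, the set $\cU_\eta(f_0)$ is an open ball of a Banach space. For small $\eta$, all its points satisfy the hypotheses of Theorem \ref{lower}. Choose $v_m''$ with $v_m'=o(v_m'')$ and $v_m''=o(v_m)$, and put
\[
F_l=\{f:\ \PP_f(\ell(\hat T_m,T(f))>v_m'')\le1/5\ \text{ for all }m\ge l\}.
\]
The target is continuous in $f$, and so is $f^{\otimes m}$ in total variation. By Fatou's lemma, $F_l$ is closed. Every neighbourhood of a point $f_1$ contains some $\cU_{\eta'}(f_1)$, so Theorem \ref{lower} at $f_1$ shows that $F_l$ has empty interior. Every $f$ at which the loss is $O_\PP(v_m')$ belongs to some $F_l$. The last assertion follows from Baire's theorem and Theorem \ref{upper}.\fin

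\Prf{Proof of Theorem \ref{test}.}
1/ Put $u=g^{(k)}/g$ and $\|v\|_W^2=\int v^2Wg$. Put also $\varrho_Q=g(x_Q)N_Q^{-4s/(4s+d)}$, so that $\sum_QW(x_Q)^p\varrho_Q\le C\varrho_m$. On $Q\subset\Omega$, let $r^*=\cK_{h_Q}*r$, and define
\[
D_Q=\|(r^*-\hat u)1_Q\|_W,\qquad D^2=\sum_{Q\subset\Omega}D_Q^2=\E(T_m\mid\hat u).
\]
Then $\big|D-\|r-u\|_W\big|\le Z$, where
\[
Z=\|(r^*-r)1_\Omega\|_W+\|(r-u)1_{\Omega^c}\|_W+\|\hat u-u\|_W.
\]
Each cube contributes $\lesssim\varrho_Q$ to the squares of the first two terms, by (\ref{var}) if $N_Q>1$ and by tameness if $N_Q\le1$. By (\ref{key}), the third term has mean square at most $CR_m^2\int W^pg^{1-2\gamma}\le CR_m^2$. As $d\ge2$, we have $R_m^2\le\varrho_m$. Hence $\E Z^2\le C\varrho_m$.

Let $\xi$ and $\xi'$ be the two centred kernel estimates. The contribution of $Q$ to $T_m-D^2$ is
\[
\int_Q(r^*-\hat u)(\xi+\xi')Wg+\int_Q\xi\xi'\,Wg.
\]
Given $\hat u$, (\ref{var}) bounds the second moment of the first term by $\lesssim g(x_Q)D_Q^2/N_Q\le\varrho_QD_Q^2$. Applied twice, it bounds that of the second term by $\lesssim g(x_Q)^2/(N_Q^2h_Q^d)=\varrho_Q^2$. The Minkowski and Cauchy--Schwarz inequalities then give
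\[
\mathrm{Var}(T_m\mid\hat u)\le C(\varrho_mD^2+\varrho_m^2).
\]

Under $(H_0)$ we have $D\le Z$, so $\E|T_m|\le C\varrho_m$ and $\PP(T_m>t\varrho_m)\le C/t$. For $t\ge1$, on the event $D^2\ge2t\varrho_m$, Chebyshev's inequality gives $\PP(T_m\le t\varrho_m\mid\hat u)\le C/t$. Fix $t$ with $C/t\le\alpha/2$. Finally,
\[
K(g^{(k)},f)\le\ip{(u-r)^2}{1/r}\le L\|r-u\|_W^2.
\]
So, for $t'$ large, the event $D^2\ge2t\varrho_m$ has probability at least $1-\alpha/2$ whenever $K(g^{(k)},f)\ge t'\varrho_m$.

2/ We use the densities $f_\lambda$ of Step 1 above. The function $u_k(\theta;r_0)-r_0$ is $s$-tame, so by the vanishing moments of $\psi$ its integral against $\psi_i$ is $O(h^{s+d})$. It is also Lipschitz in $\theta$ on $B$. Hoeffding's inequality on a net of polynomial size gives, with probability tending to $1$,
\[
\sup_\theta\Big|\int(u_k(\theta;r_0)-r_0)\,\varphi_\lambda\Big|\le C\e h^{s+d/2}\sqrt{\ln m}=o(\e^2).
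\]
The bound (\ref{iter}) is $o(\e)$ on $B$. Hence, uniformly in $\theta$,
\[
\int(r_\lambda-u_k(\theta;r_\lambda))\,\varphi_\lambda=\int\frac{\varphi_\lambda^2}g+o(\e^2)\ge c\e^2.
\]
Since $|\varphi_\lambda|\le C\e g$, it follows that $\|f_\lambda-g\,u_k(\theta;r_\lambda)\|_1\ge c\e$ for every $\theta$. By Pinsker's inequality, the $k$th approximation of $f_\lambda$ satisfies $K(g^{(k)},f_\lambda)\ge c\e^2=cc_0^2\varrho_m$. We conclude by $(*)$.\fin

\Prf{Proof of Theorem \ref{hub}.}
Up to a term which does not depend on $\theta$, the criterion is $-\ip r{\ln u_j(\theta;r)}$. Its $C^2$ norm is bounded, by Lemma \ref{smooth}. Lemma \ref{weak} holds for $\Psi(\theta;\tilde r)=-\ip r{\ln u_j(\theta;\tilde r)}$: its proof applies with the jointly tame function $z=-r/u_j$. Given $\tilde r$, the empirical means of $-\ln\tilde u$ and $-\nabla\ln\tilde u$ are unbiased for $\Psi(\theta;\tilde r)$ and $\nabla\Psi(\theta;\tilde r)$, with variance at most $C/n$. By Lemma \ref{mindist}, each copy therefore has mean square error at most $C/n$. The proof of Theorem \ref{upper} now applies with $\tau=n^{-1/2}$.\fin

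\begin{thebibliography}{99}
\bibitem{BR} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\it Sankhy\=a A} 50 (1988), 381--393.
\bibitem{BM} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. {\it Ann. Statist.} 23 (1995), 11--29.
\bibitem{CD} Y. Chaubet and V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
\bibitem{FSS} J. H. Friedman, W. Stuetzle and A. Schroeder. Projection pursuit density estimation. {\it J. Amer. Statist. Assoc.} 79 (1984), 599--608.
\bibitem{Ha} P. Hall. Estimating the direction in which a data set is most interesting. {\it Probab. Theory Related Fields} 80 (1988), 51--77.
\bibitem{Hu} P. J. Huber. Projection pursuit. {\it Ann. Statist.} 13 (1985), 435--475.
\bibitem{In} Yu. I. Ingster. Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. {\it Math. Methods Statist.} 2 (1993).
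\bibitem{KP} G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. {\it Ann. Statist.} 24 (1996), 485--507.
\bibitem{MTR} R. Mukherjee, E. Tchetgen Tchetgen and J. Robins. Lepski's method and adaptive estimation of nonlinear integral functionals of density. arXiv:1508.00249.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Ro} H. P. Rosenthal. On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. {\it Israel J. Math.} 8 (1970), 273--303.
\bibitem{TLRV} E. Tchetgen, L. Li, J. Robins and A. van der Vaart. Minimax estimation of the integral of a power of a density. {\it Statist. Probab. Lett.} 78 (2008), 3307--3311.
\bibitem{T1} J. Touboul. Projection pursuit through relative entropy minimization. arXiv:1008.2471.
\bibitem{T2} J. Touboul. Projection pursuit through $\Phi$-divergence minimisation. arXiv:0912.2883.
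\bibitem{Ts} A. B. Tsybakov. {\it Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WHGZ} M. Wang, W. Huang, M. Gong and Z. Zhang. Projection pursuit density ratio estimation. ICML 2025, arXiv:2506.00866.
\end{thebibliography}

\end{document}
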